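# ORDER CONVEXITY AND THE COMPLEXITY OF ORDER INTERVAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many point evaluations are needed to solve a nonlinear system with inverse-nonnegative Jacobian. Let $\kappa$ bound the data and let $1/\kappa$ be the required accuracy. In each fixed dimension $n\ge4$, convexity along a pointed closed convex cone of directions permits a number of evaluations polynomial in $\log\kappa$ if and only if the cone contains the nonnegative orthant or its negative. Otherwise even randomized methods need $c\kappa^{1/12}$ evaluations. For order convex systems with $\kappa\ge(100n)^7$, the deterministic complexity lies between the orders $n(\log\kappa/\log n)^{1/2}$ and $n\log^2\kappa$. For isotone concave contractions, simple iteration is exactly optimal among deterministic methods during the first $n-1$ evaluations. All lower bounds allow derivatives of every order.

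## 1. Introduction

Consider a system of $n$ equations

$$f(x)=0,\qquad x\in X=[a,b], \tag{1}$$

on an order interval of $R^n$. Moore's test [1] encloses a solution by interval arithmetic. Li [2] used evaluations at endpoints instead, under either of two hypotheses. In the first, $x-Pf(x)$ is isotone for a suitable matrix $P$. In the second, $Pf$ is order convex and has an inverse-nonnegative Jacobian, as in the monotone Newton theorem [3, 13.3]. We absorb $P$ into $f$.

It is inverse isotony that turns signs of $f$ into bounds for the solution [4]. Convexity may therefore look like a technical device, and monotone methods for nonconvex equations have been studied [5]. This raises two questions. Can any method remain fast when order convexity is weakened? And how fast can a method be when it holds?

Lower bounds are known for general continuous maps [6], for isotone maps on grids [7], and for max-norm nonexpansive maps [8]. They do not address these questions. For Bellman operators, simple iteration is known to be optimal among methods restricted to a linear span of previous values [9]. That restriction excludes Newton's method.

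Section 2 gives an upper bound for order convex systems, against which the lower bounds are measured. Section 3 contains the main result, Theorem 3.2: among all pointed closed convex cones of directions, in dimension at least four, order convexity marks the exact boundary of fast solvability. Making a single component concave also destroys fast solvability. Section 4 shows that the deterministic cost in the order convex case is proportional to $n$, up to logarithmic factors, once $\kappa\ge(100n)^7$. It also proves the optimality of simple iteration without a span restriction.

We use the componentwise order, the maximum norm $\|\cdot\|$ and its matrix norm, and $e=(1,\dots,1)^T$. A map is *convex along* a set $D$ of directions if each component is convex on every segment in $X$ parallel to a vector of $D$. *Order convex* means convex along $R^n_+$.

For $\kappa\ge2$, let $\mathcal F(n,\kappa)$ consist of the systems (1) with exactly one solution $x^*$ in $X$, such that $f$ is continuously differentiable and, for $x,y\in X$,

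$$f'(x)^{-1}\ge0,\quad \|f'(x)\|\le\kappa,\quad \|f'(x)^{-1}\|\le\kappa,\quad \|f'(x)-f'(y)\|\le\kappa\|x-y\|, \tag{2}$$

$$f(a)\le-\kappa^{-1}e,\qquad f(b)\ge\kappa^{-1}e,\qquad \kappa^{-1}e\le b-a\le\kappa e. \tag{3}$$

A *method* knows $X$ and the class, and chooses points of $X$ adaptively. At each point it learns the germ of $f$, and hence all derivatives that exist there. This counts as one *evaluation*. All other computation is free. A method *solves* the system if it returns a point within $1/\kappa$ of $x^*$. An enclosure of width $1/\kappa$ provides such a point.

## 2. Order Interval Cutting Method

If $f$ is order convex, then

$$f(y)\ge f(x)+f'(x)(y-x)\qquad\text{whenever } x\le y \text{ or } y\le x. \tag{4}$$

The following fact is classical [3, 13.3].

**Lemma 2.1.** *Let $f$ be continuously differentiable and order convex on $X$, with $f'(x)^{-1}\ge0$ and $f(a)\le0\le f(b)$. Then (1) has a unique solution $x^*$, and every $p\in X$ with $f(p)\le0$ satisfies $p\le x^*$.*

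*Proof.* Let $y^k$ be the Newton iterates from $y^0=b$, and let $p\in X$, $f(p)\le0$. Suppose $p\le y^k\le b$ and $f(y^k)\ge0$. Then (4) gives $p\le y^{k+1}\le y^k$, and then $f(y^{k+1})\ge0$. Since $p=a$ is admissible, the iterates decrease to a solution $x^*\in X$, which lies above every such $p$. If $f(p)=0$, then $0\ge f'(p)(x^*-p)$, so $p=x^*$. ∎

We adapt the centre of gravity method of Levin and Newman (see [10]). As for star-convex functions [11], a cut is valid as soon as convexity holds on the segment leading to the solution.

**Algorithm 2.1.** Put $\theta=1/(n\kappa^2)$, $\rho=1/(2\kappa^2)$, $\delta=\theta\rho$ and $K=X$. Repeat the following $\lceil3n\ln(\kappa/\delta)\rceil$ times, with $c$ the centre of gravity of $K$.

(a) If $f(c)\le0$, record $c$ and intersect $K$ with $\{x: e^Tx\ge e^Tc\}$.

(b) Otherwise bisect the segment from $a$ to $c$ to find points $p,p'$ on it and an index $i$ with $f(p)\le0$, $f_i(p')>0$ and $\|p-p'\|\le\delta$. Put $g=\nabla f_i(p)$ and intersect $K$ with $\{x: g^T(x-c)\le0\}$.

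Return $[c,c+\kappa^{-1}e]$ for the recorded $c$ with the largest $e^Tc$.

**Theorem 2.1.** *For order convex systems in $\mathcal F(n,\kappa)$, Algorithm 2.1 encloses $x^*$ with $O(n\log^2(n\kappa))$ evaluations. For convex systems, $O(n\log(n\kappa))$ evaluations suffice.*

*Proof.* Let $Z\subset X$ be the cube of points $x=(1-\theta)x^*+\theta y$ with $a\le y\le a+\rho e$. Its volume is $\delta^n$.

In step (b) we have $a\le p\le x^*$ by Lemma 2.1, and $f_i(p)\ge-\kappa\delta$. Hence (4) gives

$$g^T(x^*-p)\le\kappa\delta,\qquad g^T(a-p)\le-\kappa^{-1}+\kappa\delta<0.$$

The second inequality implies $g^T(c-p)\ge0$. Also $g^T(y-a)\le\kappa\rho=1/(2\kappa)$. Thus every $x\in Z$ satisfies

$$g^T(x-c)\le g^T(x-p)\le\kappa\delta-\theta/(2\kappa)=0.$$

So step (b) removes no point of $Z$.

A half-space bounded by a hyperplane through the centre of gravity retains at most $0.64$ of the volume of a convex body [12]. The final volume is therefore less than $\delta^n$, and some step (a) removes a point of $Z$. At that step $e^Tc>e^Tx^*-n\theta\kappa=e^Tx^*-\kappa^{-1}$. Every recorded $c$ satisfies $c\le x^*$, so the output encloses $x^*$.

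Each step uses $O(\log(n\kappa))$ evaluations. If $f$ is convex, then $f\le0$ on $Z$. In that case (b) can use $g=\nabla f_i(c)$ for any $i$ with $f_i(c)>0$, without bisection. ∎

## 3. Necessity of Order Convexity

We first hide the zero of a planar diffeomorphism at the end of a narrow path. Hidden paths go back to [6]. Here the Jacobian must remain nonsingular, and we achieve this by composing three shears.

Fix smooth functions $\chi,\omega:R\to[0,1]$. Let $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Let $\omega(0)=1$ and $\omega=0$ outside $[-1,1]$.

For an integer $T\ge2$, choose $Y_1,\dots,Y_T$ independently and uniformly in $[0,16T]$. Put $Y_j=0$ for $j\le0$ and $Y_j=Y_T$ for $j>T$. Define

$$\varphi(t)=Y_j+\chi(t-j)(Y_{j+1}-Y_j),\qquad j\le t\le j+1,$$

$$H(t,y)=(t',\ r+\varphi(t')),\qquad\text{where } r=y-\varphi(t),\quad t'=t-T\omega(r). \tag{5}$$

**Lemma 3.1.** *The map $H$ is a smooth diffeomorphism of $R^2$, with $H(0,0)=(-T,0)$ and $H(T,Y_T)=0$. Uniformly on $R^2$,*

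$$\|H'\|,\ \|(H')^{-1}\|=O(T^3),\qquad \|H''\|=O(T^5). \tag{6}$$

*A method that makes fewer than $T$ evaluations of $H$, deterministic or randomized, finds $Y_T$ to within $1$ with probability at most $1/4$.*

*Proof.* We have $H=S^{-1}\circ U\circ S$, where $S(t,y)=(t,y-\varphi(t))$ and $U(t,r)=(t-T\omega(r),r)$. These maps and their inverses have first and second derivatives of size $O(T)$. This gives (6), and the two values follow from (5).

We use two properties of $H$.

* If $|y-\varphi(t)|>1$, then $H$ is the identity near $(t,y)$.
* If $t\le q$ for an integer $q$, the germ of $H$ at $(t,y)$ depends only on $Y_1,\dots,Y_q$. Indeed $t'\le t$, and $\varphi$ is constant near each integer.

Fix the random choices of the method. Consider an auxiliary run in which the $q$-th point $(t_q,y_q)$ receives the true answer if $t_q\le q$, and the germ of the identity otherwise. In this run $(t_q,y_q)$ depends only on $Y_1,\dots,Y_{q-1}$, and the output is independent of $Y_T$.

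The auxiliary run agrees with the true run unless $t_q>q$ and $|y_q-\varphi(t_q)|\le1$ for some $q$. If $t_q>q$, then $\varphi(t_q)$ is a convex combination in which some $Y_j$ with $q\le j\le T$ has weight at least $1/2$. Given the other variables, the inequality confines $Y_j$ to an interval of length $4$. The probability of success is therefore at most

$$(T-1)\frac4{16T}+\frac2{16T}<\frac14.\qquad ∎$$

**Theorem 3.1.** *Fix one of the following two requirements.*

(i) *$n\ge3$ and $f$ is convex along $D$. Here $D$ is a closed cone, not necessarily convex, and some three-dimensional subspace $W$ contains a strictly positive vector and satisfies $W\cap D=\{0\}$.*

(ii) *$n\ge4$, the components $f_1,\dots,f_{n-1}$ are convex on $X$, and $f_n$ is concave on $X$.*

*There is $c>0$, depending only on $n$ and the requirement, such that the following holds for all large $\kappa$. Every method, deterministic or randomized, that uses at most $c\kappa^{1/12}$ evaluations fails with probability at least $3/4$ on some system in $\mathcal F(n,\kappa)$ meeting the requirement. The map $f$ can be taken to be a smooth diffeomorphism of $R^n$ with isotone inverse.*

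*Proof.* In case (i), choose a strictly positive $v\in W$. In case (ii), take $v=e$ and any three-dimensional subspace $W$ containing it. Introduce linear coordinates

$$x=sv+J_1u+J_2w,\qquad s\in R,\ u\in R^2,\ w\in R^{n-3},$$

in which $W=\{w=0\}$. Put $X=[-v,v]$.

Choose matrices $E_1,E_2$, with $2$ and $n-3$ columns, which together form a basis of $e^\perp$. If $n\ge4$, let the first column of $E_2$ be $(1,\dots,1,1-n)^T$. If $n=3$, omit all terms involving $w$. All constants below are independent of $T$ and of the $Y_j$.

Put $G=H/(C_0T)$, with $C_0$ large enough that $\|E_1G(0)\|\le1/2$. By (6),

$$\|G'\|=O(T^2),\qquad \|(G')^{-1}\|=O(T^4),\qquad \|G''\|=O(T^4).$$

Let $q(z)=(1+z^Tz)^{1/2}-1$. Its gradient and Hessian are bounded, and its Hessian is uniformly positive definite on bounded sets. Put

$$\lambda=C_1T^4,\qquad M=C_2T^{12},\qquad \Lambda=C_3M,$$

where $C_1,C_2,C_3$ are large constants, chosen in this order. In cases (i) and (ii), respectively, define

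$$f(x)=(s+Mq(w))e+E_1G(\lambda u)+\Lambda E_2w, \tag{7}$$

$$f(x)=se+E_1G(\lambda u)+\Lambda E_2\big(w+q(u)\epsilon\big), \tag{8}$$

where $\epsilon=(1,0,\dots,0)^T\in R^{n-3}$. In either case $f(x)$ determines $u$, then $w$, then $s$, smoothly. So $f$ is a diffeomorphism of $R^n$.

*The inverse Jacobian.* Write the $j$-th unit vector of $R^n$ as $e/n+E_1\alpha+E_2\zeta$. The $j$-th column $\xi$ of $f'(x)^{-1}$ has $\xi_u=(\lambda G'(\lambda u))^{-1}\alpha$. Its other coordinates are

$$\xi_w=\zeta/\Lambda,\qquad \xi_s=1/n-M\nabla q(w)^T\xi_w\qquad\text{in case (i)},$$

$$\xi_w=\zeta/\Lambda-(\nabla q(u)^T\xi_u)\epsilon,\qquad \xi_s=1/n\qquad\text{in case (ii)}.$$

Thus $\xi=v/n+O(1/C_1+1/C_3)$, uniformly on $R^n$. For large $C_1$ and $C_3$, the matrix $f'(x)^{-1}$ is positive and uniformly bounded. In particular $f^{-1}$ is isotone.

*Convexity.* The second derivative of any component of $E_1G(\lambda u)$ in a direction $d$ is $O(C_1^2T^{12}\|d_u\|^2)$.

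In case (i), $D$ is closed and $D\cap W=\{0\}$, so $\|d_w\|\ge c_0\|d\|$ on $D$ for some $c_0>0$. For large $C_2$, the term $Mq(w)$ therefore makes every component convex along $D$ on $X$.

In case (ii), $f$ is affine in $(s,w)$. The term $\Lambda q(u)$ enters the first $n-1$ components with coefficient $1$ and the last with coefficient $1-n$. For large $C_2$ it dominates their Hessians in $u$ on $X$. This gives (ii).

*The remaining conditions.* We have $f(\pm v)=\pm e+E_1G(0)$, so $f(-v)\le-e/2$ and $f(v)\ge e/2$. The zero of $f$ has $s=0$, $u=(T,Y_T)/\lambda$ and $\|w\|=O(\|u\|)$. It lies in $X$ for large $T$. The first and second derivatives of $f$ are $O(T^{12})$. Hence the system belongs to $\mathcal F(n,\kappa)$ whenever $\kappa\ge C_4T^{12}$, for a suitable $C_4$.

One evaluation of $H$, at $\lambda u$, supplies one evaluation of $f$. A point within $1/\kappa$ of $x^*$ determines $Y_T$ to within $O(\lambda/\kappa)$, which is less than $1$ for large $T$. Take $T=\lfloor(\kappa/C_4)^{1/12}\rfloor$ and apply Lemma 3.1. The failure probability, averaged over the $Y_j$, is at least $3/4$. It is therefore at least $3/4$ for one choice of them. ∎

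**Theorem 3.2.** *Let $n\ge4$, and let $D\subset R^n$ be a pointed closed convex cone. Consider the systems in $\mathcal F(n,\kappa)$ that are convex along $D$.*

(i) *If $D$ or $-D$ contains $R^n_+$, a deterministic method solves all of them with $O(n\log^2(n\kappa))$ evaluations.*

(ii) *Otherwise there is $c=c(n,D)>0$ such that, for all large $\kappa$, every method that solves each of them with probability at least $1/2$ needs more than $c\kappa^{1/12}$ evaluations in the worst case.*

*Proof.* Part (i) is Theorem 2.1.

For (ii), note that $D$ and $-D$ are closed and meet only at $0$. If they covered the open positive orthant, which is connected, one of them would contain it and hence its closure. So some strictly positive $v$ lies outside $D\cup(-D)$.

If $D=\{0\}$, Theorem 3.1 applies at once. Otherwise the convex hull of the unit vectors of $D$ is a compact subset of $D\setminus\{0\}$, and it misses the line through $v$. Strict separation gives a linear functional that vanishes on $v$ and is positive on $D\setminus\{0\}$. Its kernel has dimension $n-1\ge3$. Apply Theorem 3.1 to any three-dimensional subspace of this kernel containing $v$. ∎

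**Remark 3.1.** Convexity in every group of $n-3$ variables is also insufficient. Let $D$ consist of the vectors with at least three zero entries. Let $W$ consist of the vectors $(p(1),\dots,p(n))$, where $p$ is a polynomial of degree at most two. Then $e\in W$ and $W\cap D=\{0\}$.

**Remark 3.2.** With no convexity at all, Theorem 3.1 applies from $n=3$ on, and this dimension is sharp. For $n=2$, interchange the equations if necessary so that $\det f'>0$. Then $f'$ has nonpositive off-diagonal entries and $\partial_1f_1\ge1/\kappa$. By (3), the equation $f_1=0$ defines a function $x_1(x_2)$ on $[a_2,b_2]$. The derivative of $f_2(x_1(x_2),x_2)$ is $1/((f')^{-1})_{22}\ge1/\kappa$. Nested bisection therefore uses $O(\log^2\kappa)$ evaluations.

## 4. Lower Bounds for Order Convex Systems

All hard systems in this section are smooth and convex, and their Jacobians are $M$-matrices. We start from the resisting oracle for a maximum of coordinates [10], and from its randomized versions [13, 14]. The added difficulty is that one evaluation reveals $n$ functions at once.

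Let $S_h$ denote convolution with a smooth product density supported in $[-h,h]^n$, whose one-dimensional factors have total variation at most $4/h$. This operation preserves convexity and concavity, and it averages Jacobians. If $g$ has Lipschitz constant at most $1$, then $\|S_hg-g\|\le h$, and $(S_hg)'$ has Lipschitz constant at most $4n/h$. The germ of $S_hg$ at $x$ depends only on the values of $g$ within distance $2h$ of $x$.

For $0<\beta<1$, let $\mathcal N(n,\beta)$ be the class of smooth, isotone, concave maps $N$ of $[0,1]^n$ into itself with $\|N'\|\le\beta$. We consider $f(x)=x-N(x)$. The simple iteration $z^0=e$, $z^{k+1}=N(z^k)$ gives

$$x^*\in[z^k-\beta^ke,\ z^k] \tag{9}$$

after $k$ evaluations. This is the error estimate of [2, Theorem 2.2], which is stated there under a stronger, entrywise bound on $N'$.

**Theorem 4.1.** *Let $k\ge1$.*

(i) *If $k<n$, no deterministic method with $k$ evaluations guarantees on $\mathcal N(n,\beta)$ an enclosure of width less than $\beta^k$. Thus (9) is exactly optimal.*

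(ii) *Let a randomized method work in $k$ rounds, with at most $Q$ simultaneous evaluations per round. Suppose*

$$n\ge Ck^3(1-\beta)^{-2}\beta^{-2k}\log(2kQ),$$

*where $C$ is a sufficiently large absolute constant. Then, on some $N\in\mathcal N(n,\beta)$, its error is at least $3\beta^k/8$ with probability greater than $1/3$.*

*Proof.* Take a partition $V_1,\dots,V_{k+1}$ of the indices into nonempty sets, a bit $\sigma\in\{0,1\}$, and $0<\eta\le(1-\beta)/(k+2)$. Let $m_j(x)$ be the mean of the coordinates of $x$ in $V_j$, and put $g_j=m_j+j\eta$. Define

$$\widetilde N_i=\begin{cases}1,& i\in V_1,\\ \beta\min_{j<s}g_j,& i\in V_s,\ 2\le s\le k,\\ \beta\min_{j\le k+\sigma}g_j,& i\in V_{k+1}.\end{cases}$$

Then $N=S_{\eta/8}\widetilde N$ belongs to $\mathcal N(n,\beta)$.

With $\eta=0$, the fixed point of $\widetilde N$ equals $\beta^{s-1}$ on $V_s$ for $s\le k$. On $V_{k+1}$ it equals $\beta^k$ if $\sigma=0$, and $0$ if $\sigma=1$. The map $N$ differs from this unperturbed map by at most $(k+2)\eta$. Hence the two fixed points of $N$, for $\sigma=0$ and $\sigma=1$, are at distance at least

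$$\beta^k-2(k+2)\eta/(1-\beta). \tag{10}$$

Suppose that $t\le k$ and that a point $x$ satisfies

$$m_j(x)\ge m_t(x)-\eta/4\qquad\text{for all } j>t. \tag{11}$$

Then $g_j>g_t$ for all $j>t$, at every point within $\eta/4$ of $x$. On this neighbourhood every component outside $V_1\cup\dots\cup V_t$ equals $\beta\min_{j\le t}g_j$. So the germ of $N$ at $x$ depends only on $V_1,\dots,V_t$.

(i) At the $t$-th evaluation point, let $V_t$ consist of one unused index at which that point is smallest. Put the indices left at the end into $V_{k+1}$. Then (11) holds at every step, and both values of $\sigma$ give the same answers. Let $\eta\to0$ in (10).

(ii) Take

$$\eta=\frac{(1-\beta)\beta^k}{8(k+2)},\qquad m=\lceil32\eta^{-2}\ln(16k(k+1)Q)\rceil.$$

For large $C$ we have $n\ge(k+1)m$. Choose the partition uniformly subject to $|V_1|=\dots=|V_k|=m$, and choose $\sigma$ uniformly.

In an auxiliary run, answer round $t$ as if the terms $g_j$ with $j>t$ were absent. The points of round $t$ then depend only on $V_1,\dots,V_{t-1}$ and the method's random choices. Given these, each $V_j$ with $j\ge t$ is a uniform subset of the unused indices, of size at least $m$. By Hoeffding's inequality for sampling without replacement [15], $m_j(x)$ differs from the mean over all unused indices by more than $\eta/8$ with probability at most $2\exp(-m\eta^2/32)$.

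A union bound shows that (11) holds at all evaluation points with probability at least $7/8$. In that event the auxiliary run is the true run for both values of $\sigma$. By (10), the two fixed points are at least $3\beta^k/4$ apart. So the error is at least $3\beta^k/8$ with probability at least $7/16$. ∎

One might still hope to pay for the dimension only once. The next theorem shows that the cost recurs as $\kappa$ grows.

**Theorem 4.2.** *Let $n\ge2$ and $K\ge1$ be integers, and let $\kappa\ge(100n)^{7K^2}$. Every deterministic method that solves all smooth convex systems in $\mathcal F(n,\kappa)$ with $M$-matrix Jacobians needs at least $K(n-1)$ evaluations.*

*Proof.* Put $B=100n$ and

$$r_p=B^{-p},\quad \eta_p=B^{p-2K-1}\quad(1\le p\le2K),\qquad \delta_m=B^{-2Km},\qquad \mu=r_{2K}\delta_{K+1}.$$

Then $\kappa\ge B/\mu$. For $y\in R^n$, let $\bar y$ be the mean of its coordinates. Write $\operatorname{osc}y=\max y-\min y$ and $\Delta(y)=\bar y-\min y$, so that $\Delta(y)\ge(\operatorname{osc}y)/n$. Define

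$$\ell^p_{ij}(y)=y_i-(1-\eta_p)y_j-\eta_p\bar y,\qquad \Phi^p_i(y)=\max_j\ell^p_{ij}(y)=y_i-\min y-\eta_p\Delta(y).$$

Note that $|\ell^p_{ij}(y)|\le\operatorname{osc}y$.

*The systems.* Let $\pi^1,\dots,\pi^K$ be permutations of $(1,\dots,n)$, viewed as vectors of ranks. Put $z^0=0$, $z^m=z^{m-1}-\delta_m\pi^m$ and $z=z^K$. Then $-e\le z\le0$, and

$$\operatorname{osc}(z^l-z^m)\le n\delta_{m+1}\qquad(l\ge m). \tag{12}$$

The *pieces of level $m$* in row $i$ are the affine functions

$$A^m_{ij}(x)=r_{2m-1}\Big[\ell^{2m-1}_{ij}(x-z^{m-1})+\delta_m\Big(\frac12-\frac{\pi^m_j}{4n}\Big)\Big]\qquad(\pi^m_j<\pi^m_i),$$

$$C^m_{ij}(x)=r_{2m}\big[\ell^{2m}_{ij}(x-z^m)-n\delta_{m+1}\big]\qquad(1\le j\le n).$$

Let $g_i$ be the maximum of $0$ and all pieces in row $i$. Define

$$f(x)=\mu x+S_{\mu/4}\,g(x),\qquad X=[-2\mu^{-1}e,\ e].$$

Every piece has Lipschitz constant at most $1$. Its coefficients sum to zero and are nonpositive outside position $i$. Thus $f$ is convex and $f'$ is an $M$-matrix with $f'e=\mu e$. This gives $\|(f')^{-1}\|=1/\mu$. Also $\|f'\|\le2$, and $f'$ has Lipschitz constant at most $16n/\mu$. Finally $f(a)\le-e$ and $f(b)\ge\mu e$. By Lemma 2.1 the system belongs to $\mathcal F(n,\kappa)$.

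*The solution.* By (12), $C^m_{ij}(z)\le0$. If $\pi^m_j<\pi^m_i$, then $\ell^{2m-1}_{ij}(\pi^m)\ge1-n/B=0.99$. Together with (12), this gives $A^m_{ij}(z)\le0$. Hence $g(z)=0$ and $f(z-2e)\le0$.

Lemma 2.1 now gives $x^*\ge-3e$, so $g(x^*)\le4\mu e$. Apply this bound to $C^K_{ij}$, with $i$ and $j$ maximizing and minimizing $x^*-z$. We obtain

$$\operatorname{osc}(x^*-z)\le2(n+4)\delta_{K+1}\le\delta_K/2. \tag{13}$$

*Choice of the ranks.* We spend $n-1$ evaluations on each level in turn. Let $x$ be the $s$-th point of level $m$. Put $y=x-z^{m-1}$, and give rank $s$ to an unranked index $u$ at which $y$ is smallest. After $n-1$ evaluations, the remaining index receives rank $n$.

Once $u$ is ranked, call the following functions *visible*:

* zero and all pieces of earlier levels;
* the pieces $A^m_{ij}$ with $j$ ranked;
* the pieces $C^m_{ij}$ with both $i$ and $j$ ranked.

They are determined by the ranks assigned so far, because the mean of $\pi^m$ is fixed. Let $M_i$ be their maximum at $x$ in row $i$. We claim that, for every completion of the ranks, each other piece in row $i$ is at most $M_i-\mu$ at $x$.

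Write $\delta=\delta_m$ and $y'=x-z^m=y+\delta\pi^m$. For each unranked $j$ we have $y_j\ge y_u$ and $y'_j\ge y'_u+\delta$. There are four cases.

(a) *$A^m_{ij}$ with $j$ unranked.* Then $A^m_{iu}$ is visible, and $A^m_{ij}(x)\le A^m_{iu}(x)-r_{2m-1}\delta/(4n)$.

(b) *$C^m_{ij}$ with $i$ ranked and $j$ unranked.* Then $C^m_{ij}(x)\le C^m_{iu}(x)-r_{2m}\delta/2$.

(c) *$C^m_{ij}$ with $i$ unranked.* Put $\Theta=\Phi_i^{2m-1}(y)+\delta/4$. The minimum of $y$ is attained at a ranked index, so $M_i\ge r_{2m-1}\Theta$. Moreover

$$C^m_{ij}(x)\le r_{2m}\big[\Theta-(B-1)\eta_{2m-1}\Delta(y)+n\delta\big].$$

If $\Theta\ge\delta/8$, the right side is at most

$$r_{2m}(1+8n)\Theta\le r_{2m-1}\Theta/2\le M_i-r_{2m-1}\delta/16.$$

If $\Theta<\delta/8$, then $\eta_{2m-1}\Delta(y)>\delta/8$, since $y_i\ge\min y$. The right side is then at most $-r_{2m}\delta\le M_i-r_{2m}\delta$.

(d) *A piece of a later level.* Let its factor be $r_p$, with $p>2m$. Put $E=\Phi_i^{2m}(y')-n\delta_{m+1}$. Then $r_{2m}E=\max_jC^m_{ij}(x)$, so $\max(0,r_{2m}E)\le M_i$ by (b) and (c). By (12), the piece is at most

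$$r_p\big[E+3n\delta_{m+1}-(\eta_p-\eta_{2m})\Delta(y')\big].$$

Some index is still unranked, so $\Delta(y')\ge\delta/n$. Hence

$$(\eta_p-\eta_{2m})\Delta(y')\ge(B-1)\eta_2\delta/n\ge4n\delta_{m+1}.$$

The piece is therefore at most $r_p(E-n\delta_{m+1})\le M_i-r_pn\delta_{m+1}$.

Each of these margins is at least $\mu$, which proves the claim. Consequently $g$ equals the maximum of the visible functions within distance $\mu/2$ of $x$. The germ of $f$ at $x$ is thus the same for all completions.

After $K(n-1)-1$ evaluations, two indices of the last level are still unranked. The two completions give vectors $z$ whose difference has oscillation $2\delta_K$. By (13), their solutions are at distance at least $\delta_K/2>2/\kappa$. No output solves both systems. ∎

**Remark 4.1.** For $n\ge2$ and $\kappa\ge(100n)^7$, Theorems 2.1 and 4.2 place the optimal deterministic number of evaluations for order convex systems between

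$$(n-1)\left\lfloor\sqrt{\frac{\log\kappa}{7\log(100n)}}\right\rfloor\qquad\text{and}\qquad O(n\log^2\kappa).$$

Taking $\log\kappa=n$ shows that a bound $O(n+\log\kappa)$ is impossible. We have not determined the exact power of $\log\kappa$, nor the exact dependence on $n$ for randomized methods. The exponent $1/12$ in Section 3 is not claimed to be sharp.

**Example.** We have not used the two-sided iteration of [2, Algorithm 3.1], whose lower endpoint is $a-f'(b)^{-1}f(a)$ after one step. It gives an enclosure when $f'$ is also isotone [3, 13.3]. Order convexity alone does not suffice, although [2, Theorem 3.1] assumes no more. Let

$$f(x)=\begin{pmatrix}\exp(x_1-x_2)-1+x_1/4\\ x_2\end{pmatrix},\qquad a=\begin{pmatrix}-1\\0\end{pmatrix},\qquad b=\begin{pmatrix}4\\8\end{pmatrix}.$$

Then $f$ is convex, $f'$ is an $M$-matrix, $f(a)\le0\le f(b)$ and $x^*=0$. The new lower endpoint has first coordinate

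$$-1+\frac{5/4-\exp(-1)}{1/4+\exp(-4)}>2,$$

so the new interval does not contain the solution.
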